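# How Much Arithmetic Do Simulation Proofs Need? A Trichotomy for Affine Loop Schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciobâcă, Lucanu and Buruiană prove optimizations correct using simulations written as constrained terms. Their proof of loop interchange uses a non-linear constraint, and they have no single simulation for loop fission. We determine which arithmetics suffice for *affine schemas*. These are for-loop programs of any depth, with affine bounds and tests, in which each uninterpreted statement updates one data variable and reads no other. Constraints may use any first-order expansion of Presburger arithmetic, but may not put uninterpreted symbols under quantifiers or in recursive definitions.

In the proof system for partial simulation, every equivalence of affine schemas is provable in Presburger arithmetic, or exactly in the arithmetics that define multiplication, or in none. Thus no decidable arithmetic proves more than Presburger arithmetic. Membership in the first class is decidable, and the proof can be computed. For loop interchange, even a quantifier-free constraint language must be undecidable.

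The main tool is a dichotomy of independent interest. The order isomorphism between two Presburger families of finite, lexicographically ordered sets is either Presburger-definable or, with addition and order, defines multiplication.

## 1 Introduction

Loop interchange swaps two nested loops. Figure 1 shows the instance studied by Ciobâcă, Lucanu and Buruiană [4], without the guards that align the final values of the counters. The function `S` is uninterpreted, and both programs apply it $nm$ times.

```
for (i = 0; i < n; i++)            for (v = 0; v < m; v++)
  for (j = 0; j < m; j++)            for (u = 0; u < n; u++)
    x = S(x);                          x = S(x);
```
**Fig. 1.** Loop interchange, for $n,m\ge1$.

In the method of [4], the user supplies helper goals, called *circularities*, that describe a simulation. For Figure 1 the circularity contains the constraint $im+j=vn+u$, and the prototype succeeds only if the loop limits are bounded. The authors attribute this to their SMT solver. There are two natural ways to look for a proof within a decidable theory.

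*Option 1.* Change the simulation. A different alignment of two programs can turn a non-linear invariant into a linear one [18].

*Option 2.* Change the arithmetic. Presburger arithmetic has many decidable expansions, for example by $2^n$, by automatic relations in a fixed base [1], or by $\lfloor\sqrt2\,n\rfloor$ [8].

*Our answer.* Neither option works for Figure 1. Moreover, Option 2 works for no pair of affine schemas at all: an arithmetic that proves an equivalence beyond the reach of Presburger arithmetic defines multiplication. This is a statement about constraint languages. An incomplete solver may still discharge the side conditions of a particular proof.

*Contributions.* For the schemas of Section 2 and the circularities of Section 3:

1. We characterize provability in the system for partial simulation, over any arithmetic (Theorem 1). The lower bound also holds for full simulation.
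2. We show that lexicographic unranking in a Presburger family, at a piecewise polynomial rank, is Presburger or defines multiplication (Theorem 2). This gives the trichotomy (Theorem 3).
3. We give an algorithm that finds Presburger circularities for partial simulation or reports that none exist (Theorem 4). In [4] circularities are found by hand.
4. We show that quantifier-free circularities for loop interchange define multiplication existentially, even if `S` is the successor function (Theorem 5).

*Organization.* Section 2 defines affine schemas, and Section 3 recalls the proof systems. Section 4 states the dichotomy, which Section 5 applies. Section 6 discusses related work, and Section 7 concludes. Appendices A and B contain the proofs.

## 2 Affine Schemas

An *arithmetic* is a first-order structure $\mathcal M$ that expands $(\mathbb Z,0,1,+,-,<)$. Sets and functions definable without any expansion are *Presburger*. A function *defines multiplication* if every arithmetic that defines it also defines multiplication.

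A *family* is a Presburger set $X\subseteq\mathbb Z^e\times\mathbb Z^d$ whose fibres $X_z$ are finite. Fibres are ordered lexicographically, and $\mathrm{rk}(z,y)$ is the number of elements of $X_z$ below $y$. A function is *piecewise polynomial* if it is a rational polynomial on each part of a finite Presburger partition of its domain.

**Definition 1 (Affine Schema).** An affine schema has read-only inputs $p$, subject to a Presburger precondition, together with loop counters and data variables. It is built from `skip`, sequencing, conditionals, for-loops with constant non-zero stride, and *actions*
$$x:=S(x,e_1,\dots,e_k),$$
where $x$ is a data variable and $S$ is an uninterpreted integer function. Loop bounds and the $e_i$ are affine in the inputs and the enclosing counters. Tests are Boolean combinations of inequalities between such expressions.

We run schemas in the language IMP of [4], with an unbounded stack. For-loops abbreviate while-loops, and counters are initially zero. An action takes one rewrite step, as in [4, Section 6].

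Every run terminates, and its control flow depends only on $p$. An *instant* is a position in the run. As usual for loop nests, we code it by interleaving positions in the program text, refined to single rewrite steps, with the iteration numbers of the active loops. The instants then form a family over $p$ whose lexicographic order is the order of execution.

The stack has finitely many possible shapes. Its shape at instant $a$, and every integer in the configuration except the data, are Presburger functions of $(p,a)$. Indeed, each such integer is a constant or the value of an affine expression at the most recent instant of a given kind.

Fix schemas $P,Q$ with the same inputs, precondition and data variables. They are *equivalent* if they end with the same data, for all inputs, initial data and interpretations. Let $L^x_p$ and $R^x_p$ be the instants at which $P$ and $Q$ are about to execute an action on $x$. The *label* of such an instant consists of $S$ and the values of the $e_i$.

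The schemas are equivalent exactly when $L^x_p$ and $R^x_p$ carry the same sequence of labels, for all $x$ and $p$. For necessity, start from zero and give all applications distinct non-zero values.

**Definition 2 (Matching and Lag).** For equivalent $P,Q$, the *matching* $h^x$ sends $(p,a)$, where $a\in L^x_p$, to the element of $R^x_p$ of the same rank. For instants $a$ of $P$ and $b$ of $Q$, let
$$\mathrm{lag}_x(p,a,b)=|\{a'\in L^x_p:a'<a\}|-|\{b'\in R^x_p:b'<b\}|.$$
The pair has *bounded lag* if there is $K$ such that, for all $p,a$, some $b$ satisfies $|\mathrm{lag}_x(p,a,b)|\le K$ for all $x$.

With a single data variable the lag is always bounded, with $K=0$.

## 3 Proof Systems

A simulation formula $C\preceq D\text{ if }\phi$ denotes the pairs of instances of the configurations $C,D$ that satisfy $\phi$. The systems of [4] derive sequents $G,B\vdash^g C\preceq D\text{ if }\phi$. Here $G$ is a set of goals, $B$ is a set of base cases, and $g\in\{0,1\}$. There are four rules.

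- **Axiom** closes a sequent whose constraint is unsatisfiable.
- **Base** replaces $\phi$ by $\phi\wedge\neg\phi'$. Under $\phi'$, the configuration $D$ must reach, in boundedly many steps, some $D'$ with $(C,D')\in[\![B]\!]$.
- **Circ** does the same with $G$ in place of $B$. For full simulation it requires $g=1$. For partial simulation it requires at least $1-g$ steps of $D$.
- **Step** has a premise with $g=1$ for each symbolic successor of $C$. One more premise, with $g$ unchanged, covers the instances without a successor.

The displayed side conditions in [4] join the path condition of $D'$ to the membership test by an implication. We read it as a conjunction, as their prose and soundness proof do. Side conditions need only be true under every interpretation, so the solver is ideal.

Our base cases are the terminal pairs with equal data. The *main goal* relates the initial configurations of $P$ and $Q$, with the same inputs and data, under the precondition.

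**Definition 3 (Provability over an Arithmetic).** A finite set $G$ is *over $\mathcal M$* if its configurations are written with constructors and integer terms, and its constraints are Boolean combinations of $\mathcal M$-definable relations applied to integer terms. These terms may contain integer variables, functions of $\mathcal M$ and uninterpreted symbols. The pair $P,Q$ is *provable over $\mathcal M$* if $G,B\vdash^0G$ for some such $G$ that contains the main goal.

Arithmetic quantifiers are thus unrestricted, and axiomatized symbols for fixed integer functions can be included in $\mathcal M$. We exclude uninterpreted symbols under quantifiers and axiomatized symbols that iterate them.

**Theorem 1 (Provability).** *Equivalent affine schemas are provable over $\mathcal M$ in the system for partial simulation if and only if they have bounded lag and $\mathcal M$ defines all their matchings. Both conditions are also necessary in the system for full simulation.*

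Since affine schemas are deterministic and terminate, a proof of partial simulation already establishes their equivalence.

## 4 Unranking in Presburger Families

Given a family $X$ and an integer-valued function $r$, let $\mathrm{sel}(z)$ be the element of $X_z$ of rank $r(z)$, if there is one.

**Theorem 2 (Unranking).** *Let $X$ be a family. Let $r$ be integer-valued and piecewise polynomial on a Presburger set, with $0\le r(z)<|X_z|$. Then $\mathrm{sel}$ is either Presburger or defines multiplication. One can decide which, and in the first case compute a definition.*

Ranks are piecewise polynomial (Lemma 1). The theorem therefore applies to the increasing bijection between any two families with fibres of equal size, and in particular to matchings.

**Example 1.** Let $X_n=\{(i,j):0\le i\le2n,\ 0\le j\le2i\}$ and $r(n)=2n^2$, for $n\ge0$. The rank of $(i,j)$ is $i^2+j$, so
$$\mathrm{sel}(n)=\bigl(\lfloor\sqrt2\,n\rfloor,\ 2n^2-\lfloor\sqrt2\,n\rfloor^2\bigr).$$
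The first coordinate is not Presburger, yet it gives a decidable arithmetic [8]. So a proof of Theorem 2 cannot stop at the first coordinate that is not Presburger.

The proof views each coordinate as a rounded root of a polynomial. Such a root can escape a finite list of affine functions in four ways, whose prototypes are:

1. curvature, as in $z_1z_2/z_3$;
2. an irrational slope, as in $\sqrt2\,z$;
3. sublinear growth, as in $\sqrt z$;
4. growth near the boundary of a cone, as in $z_1/z_2$.

In each case we define all finite sets of integers by a single formula with parameters. In the second case we do so using the rounding error, which the later coordinates record.

## 5 Classifying Equivalences of Affine Schemas

**Theorem 3 (Trichotomy).** *For equivalent affine schemas, exactly one of the following holds in the system for partial simulation:*

1. *they are provable over Presburger arithmetic;*
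2. *they are provable over $\mathcal M$ if and only if $\mathcal M$ defines multiplication;*
3. *they are provable over no arithmetic.*

*The third case is that of unbounded lag. It does not occur with a single data variable.*

**Example 2.** Unrolling a loop by a constant factor has Presburger matchings and lag zero, so it is in class 1.

In Figure 1, the matching sends $(i,j)$ to the quotient and remainder of $im+j$ by $n$. For large $n$ it returns $im+j$, so interchange is in class 2.

Fission replaces `for i<n {x=S(x); y=T(y)}` by a loop on `x` followed by a loop on `y`. Halfway through the first program, each variable has been updated about $n/2$ times. At every instant of the second, `x` has been updated $n$ times or `y` not at all. So fission is in class 3. This proves, for the circularities of Definition 3, the remark in [4] that no single simulation exists.

**Theorem 4 (Decidability).** *Given two affine schemas, one can decide whether they are provable over Presburger arithmetic in the system for partial simulation. If so, one can compute the circularities and the derivation.*

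By Theorems 1 and 2, this algorithm succeeds on every pair that either system proves over any arithmetic with a decidable first-order theory.

Some arithmetics define multiplication but have decidable quantifier-free satisfiability. Addition with divisibility is one [14]. These do not help with interchange either.

**Theorem 5 (Interchange).** *Suppose that either system proves Figure 1 with circularities that are quantifier-free in the signature of $\mathcal M$ and `S`. Then multiplication is existentially definable in $\mathcal M$, and quantifier-free satisfiability in $\mathcal M$ is undecidable. This holds even if the proof is only valid when `S` is the successor function.*

## 6 Related Work

• The proof systems and the encoding of schemas are due to Ciobâcă, Lucanu and Buruiană [4]. Other validators handle reordering through a dedicated permutation rule [13, 19] or by solving recurrences [15]. Our lower bounds do not apply to those methods.

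• Shemer et al. [18] show that inferring an alignment together with a linear invariant is undecidable for general programs. They also give an example where one alignment needs a non-linear invariant and another does not. Nagasamudram and Naumann [17] prove relational logics complete for classes of alignments. Our lower bounds range over all alignments and all arithmetics at once.

• The closest result on families is by Cluckers and Halupczok [7, Theorem 5.2.2]: two families with fibres of equal size always admit a Presburger bijection. A simulation needs the increasing bijection, whose cost Theorem 2 determines. Apart from effectivity, Lemma 1 follows from [7, Corollary 3.3.3]. Ranking polynomials for loop nests appear in [5].

• Konieczny [12] and Brown and Konieczny [3] prove undecidability for expansions by certain generalised polynomials and rounded Hardy field functions. Inverting a slowly growing function and using its nearly linear stretches is an idea from [3], and it underlies our Cases 1, 3 and 4. Lemma 2 adapts the coding by best approximations of Hieronymi and Tychonievich [10] and Hieronymi and Schulz [9].

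## 7 Conclusion and Future Work

For affine schemas and the circularities of Definition 3, nothing between Presburger arithmetic and multiplication strengthens the system for partial simulation. Its Presburger part can be fully automated.

We have not analysed the complexity of the algorithm. We also leave open the cases of actions that combine several data variables and of tests on data.

## A Proof of the Unranking Theorem

### A.1 Counting

A *simple set* of dimension $k$ is the image of $\mathbb N^k$ under an injective affine map. We use the following standard facts, all of which are effective [6, 11].

- Every Presburger set is a finite disjoint union of simple sets, and every Presburger function is piecewise affine.
- Given finitely many Presburger sets of pairs $(z,b)$ with $b\in\mathbb Z$, there is $m\ge1$ such that each substitution $b=mt+i$, $0\le i<m$, removes all congruences involving $t$.
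- A set with finite fibres and no congruences involving $t$ is a finite disjoint union of *cells*
$$\{(z,\alpha(z)+t):z\in D,\ 0\le t\le\ell(z)\}.$$
Here $D$ is simple, and $\alpha$ and $\ell\ge0$ are affine and integer-valued on $D$. The cells can be chosen to respect finitely many other sets without such congruences.

We write $u\asymp v$ if $u/C\le v\le Cu$ for a constant $C>0$.

**Lemma 1.** *For a family $X$, the size $|X_z|$ is piecewise polynomial. Moreover, $|X_z|\asymp\sum_i\prod_j\ell_{ij}(z)$ for finitely many Presburger functions $\ell_{ij}$ with values in $\mathbb N$. All these data are computable.*

*Proof.* Start from the indicator function of $X$ and sum out one coordinate at a time. It suffices to sum over a cell on which the polynomial is fixed and all factors are affine. A polynomial summed over $0\le t\le\ell$ gives a polynomial.

For non-negative affine factors $u_j$ and $\ell\ge2$,
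$$\sum_{t=0}^{\ell}\prod_ju_j(t)\asymp(\ell+1)\prod_j\bigl(u_j(0)+u_j(\ell)\bigr).$$
The upper bound is clear. For the lower bound, at least a fifth of the $t$ lie in $[\ell/3,2\ell/3]$, where $u_j(t)\ge(u_j(0)+u_j(\ell))/3$. For $\ell\le1$, keep the one or two summands. Case distinctions are expressed by factors with values in $\{0,1\}$. ∎

### A.2 A criterion for defining multiplication

We say that $\mathcal M$ *plots* a real sequence $(x_a)_{a\in\mathbb N}$ if it defines a partial function $\Phi(w,a)$ with the following property. For all $N$ and $\varepsilon>0$, and all sufficiently large real $s$, some integer tuple $w$ satisfies
$$|\Phi(w,a)-sx_a|\le\varepsilon s\qquad(0\le a\le N).$$
The choice of $w$ need not be definable. We write $\{\cdot\}$ for the fractional part.

**Lemma 2.** *Suppose that $\mathcal M$ plots the sequence $x_a=a$, or an injective sequence that is dense in some open interval. Then $\mathcal M$ defines multiplication.*

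*Proof.* The first case reduces to the second. Fix an irrational $\alpha\in(0,1)$, and take $w,w'$ for the scales $s,\alpha s$. The least non-negative value of $\Phi(w',a+1)-\Phi(w,b)$, over $0\le b\le N+1$, approximates $s\{(a+1)\alpha\}$.

So let $(x_a)$ be injective and dense in $I$. We define an arbitrary non-empty finite set $\{a_1,\dots,a_k\}\subseteq[0,N]$ by a fixed formula with parameters. For reals $\beta,\mu$ and $\sigma>0$, put
$$d_n(a)=\min_{b\le n}|\beta+\sigma x_a-x_b|.$$
Say that $a\le N$ *wins at $n$* if $d_n(a)<d_n(a')$ for all other $a'\le N$. Say that $n$ is *marked* if $x_n<\mu$ and no $b<n$ has $x_n<x_b<\mu$.

We find $\beta,\sigma,\mu$ and $n_1<\dots<n_k$ such that the marked numbers in $[n_1,n_k]$ are exactly the $n_i$, and $a_i$ wins at $n_i$. Let $J_0=I$. Let $O_0$ be the non-empty open set of $(\beta,\sigma)$ with $\beta+\sigma x_a\in I$ for all $a\le N$. Stage $i$ has three steps.

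1. By density, choose $b$ such that the line $\beta+\sigma x_{a_i}=x_b$ meets $O_{i-1}$.
2. Shorten the open interval $J_{i-1}$ from the right, so that it contains no term of index at most $b$ or, if $i>1$, at most $n_{i-1}$. Let $x_{n_i}$ be the first term in what remains. Let $J_i$ be the remaining part to the right of $x_{n_i}$.
3. The $x_a$ are distinct, so each equation $\beta+\sigma x_{a'}=x_{b'}$ with $a'\ne a_i$ holds at only one point of the line. Hence $a_i$ wins at $n_i$ at all but finitely many points of the line. Let $O_i\subseteq O_{i-1}$ be a non-empty open set on which it wins.

For $\mu\in J_i$, the index $n_i$ is marked. A term of index strictly between $n_{i-1}$ and $n_i$ lies above $\mu$ or below $x_{n_{i-1}}$, so that index is not marked. Thus any $(\beta,\sigma)\in O_k$ and $\mu\in J_k$ will do.

These facts depend on finitely many strict inequalities. They survive when $x_b,\sigma x_a,\beta,\mu$ are replaced by $\Phi(w,b),\Phi(w',a),\lfloor s\beta\rfloor,\lfloor s\mu\rfloor$, for suitable $w,w'$ at scales $s,\sigma s$. The formula "$a\le N$ wins at some marked $n\in[n_1,n_k]$" then defines the given set.

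So $\mathcal M$ can quantify over finite subsets of $\mathbb N$. For $m\ge1$, we have $m\mid n$ if and only if $0$ belongs to every finite set that contains $n$ and is closed under subtracting $m$ from elements $\ge m$. Finally, $n^2+n=\mathrm{lcm}(n,n+1)$ defines squaring, and hence multiplication. ∎

### A.3 One coordinate

A property holds for *almost all* $z\in\mathbb N^e$ if it has $o(n^e)$ exceptions in $[0,n]^e$. Consider the following data.

- A non-constant affine function $\ell(z)$ with coefficients in $\mathbb N$, and the real polyhedron $E=\{(z,t):z\ge0,\ 0\le t\le\ell(z)\}$.
- A sum $\Pi$ of products of affine functions, each non-negative on $E$.
- A polynomial $F\in\mathbb Q[z,t]$ such that
$$\partial_tF\asymp\Pi>0\quad\text{at all }(z,t)\in E\text{ with }z\in\mathbb N^e.\tag{1}$$
- A family $Y$ over the integer points of $E$, with $|Y_{z,t}|=F(z,t+1)-F(z,t)>0$.

For $z\in\mathbb N^e$, let $\rho(z)$ be the zero of $F(z,\cdot)$ in $[0,\ell(z)]$. If there is none, put $\rho(z)=0$ when $F$ is positive there and $\rho(z)=\ell(z)$ when it is negative.

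**Lemma 3.** *Suppose that $\mathcal M$ defines the set*
$$\{(z,t,y)\in Y:F(z,t)+\mathrm{rk}(z,t,y)\le0\}\tag{2}$$
*and does not define multiplication. Then there are finitely many rational affine functions such that, for almost all $z$, one of them takes the value $\lfloor\rho(z)\rfloor$.*

*Proof.* Testing the first element of $Y_{z,t}$ in (2) shows that $\mathcal M$ defines $\lfloor\rho\rfloor$. We use standard facts on semialgebraic sets [2]: uniform finiteness, piecewise smoothness and monotonicity, Puiseux expansions, and polynomial growth.

Let $\hat\ell$ be the linear part of $\ell$. Put
$$\Gamma=(0,\infty)^e,\qquad\Delta=\{(\omega,t):\omega\in\Gamma,\ 0<t<\hat\ell(\omega)\}.$$
We write $z\leadsto\omega$ when $z\in\mathbb N^e$, $\tau\to\infty$ and $z/\tau\to\omega\in\Gamma$. Let $\delta=\deg F$, and let $f$ and $f_1$ be the homogeneous parts of $F$ of degrees $\delta$ and $\delta-1$.

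If $f$ does not depend on $t$, then $\rho(z)\in\{0,\ell(z)\}$ for almost all $z$, and we are done. So assume that it does. The linear part of each factor of $\Pi$ is non-negative on the open set $\Delta$, so it is zero or positive throughout. Hence the top form of $\Pi$ is positive on $\Delta$. By (1) its degree is $\delta-1$, and $\partial_tf>0$ on $\Delta$.

The zeros of $f$ in $\Delta$ therefore form the graph of an analytic function $\gamma$, homogeneous of degree one, on a possibly empty open cone. If $z\leadsto\omega$ with $\omega$ in this cone, the implicit function theorem extends $\rho$ to nearby real arguments, and
$$\nabla\rho(z)=-\nabla_zF/\partial_tF\longrightarrow\nabla\gamma(\omega).$$
We now exclude four cases, each by Lemma 2.

**Case 1: $\gamma$ is not locally linear.** Then some $\partial_i\gamma$ takes all values in an interval $[u/K,(u+1)/K]$, with integers $u$ and $K\ge1$. Given $s\ge1$, choose $\omega$ with $K\partial_i\gamma(\omega)=u+1/s$. Let $\mathbf e_i$ be the $i$-th unit vector. As $z\leadsto\omega$, for bounded $n$,
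$$\lfloor\rho(z+Kn\mathbf e_i)\rfloor-\lfloor\rho(z)\rfloor-un=\bigl\lfloor\{\rho(z)\}+n/s+o(1)\bigr\rfloor.$$
Let $n_a$ be the least $n\ge0$ for which the left side is at least $a+1$. It is definable from $z$ and $a$. For $z$ far enough, $|n_a-n_0-as|\le2$ for all $a\le N$. So $\mathcal M$ plots $x_a=a$.

Thus $\gamma$ is locally equal to linear forms $\lambda$. For each of them, $t-\lambda(z)$ divides $f$, so there are finitely many.

**Case 2: some $\lambda$ is not rational.** Then $\delta\ge2$. Choose an integer vector $v\in\Gamma$ for which $\alpha=\gamma(v)$ is irrational. Put $\kappa=\partial_tf(v,\alpha)>0$ and $\beta=f_1(v,\alpha)$. For bounded $t-\alpha\tau$,
$$F(\tau v,t)=\tau^{\delta-1}\bigl(\kappa(t-\alpha\tau)+\beta+o(1)\bigr).\tag{3}$$
In particular, $|Y_{\tau v,t}|=(\kappa+o(1))\tau^{\delta-1}$.

We first find a line in these fibres along which the rank changes at this scale. Partition $\{(\tau,t,y):\tau\in\mathbb N,\ y\in Y_{\tau v,t}\}$ into simple sets on which the rank is a polynomial. On such a set, with coordinates $n\in\mathbb N^k$, call this polynomial $U(n)$. Let $\pi$ be the linear part of $n\mapsto(\tau,t)$.

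Each $\tau$ has a finite fibre, so every coordinate of $n$ has a positive coefficient in $\tau$. Hence
$$Z=\{n\in\mathbb R^k_{\ge0}:\pi n=(1,\alpha)\}$$
is compact. Since $0\le U\le|Y_{\tau v,t}|=O((1+\tau)^{\delta-1})$, we have $\deg U\le\delta-1$. Let $\hat U$ be its homogeneous part of degree $\delta-1$.

Every number in $[0,\kappa]$ is a limit of ranks divided by $\tau^{\delta-1}$, with $t=\lfloor\alpha\tau\rfloor$. By compactness it is a value of $\hat U$ on $Z$, for one of the simple sets. Fix a simple set for which $\hat U$ is not constant on $Z$.

The cone $\pi(\mathbb R^k_{\ge0})$ has rational generators, so the irrational direction $(1,\alpha)$ is interior to it. Therefore $\pi$ is onto, and the strictly positive vectors are dense in $Z$. They form a relatively open convex subset of a translate of the rational space $\ker\pi$.

So there are a strictly positive $n^*\in Z$, an integer vector $u\in\ker\pi$ and $\eta>0$ such that
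$$\psi(\xi)=\hat U(n^*+\xi u)-\hat U(n^*)$$
is strictly increasing on $[0,\eta]$, with $n^*+\xi u$ strictly positive there. Choose $K\ge1$ and integer vectors $u_1,u_2$ with $\pi u_1=(K,0)$ and $\pi u_2=(0,K)$.

As $s\to\infty$, we can choose integer vectors $n=sn^*+o(s)$ with
$$\kappa\bigl(t(n)-\alpha\tau(n)\bigr)+\beta+\hat U(n^*)\to0.$$
Indeed, rounding $sn^*$ leaves this expression bounded. Adding $au_1+bu_2$ changes it by $\kappa K(b-a\alpha)$, and these numbers are dense.

By (3), at the point $n+au_1+bu_2+ju$,
$$(F+U)/s^{\delta-1}=\psi(j/s)-\kappa K(a\alpha-b)+o(1),\tag{4}$$
uniformly for bounded $a,b$ and $0\le j\le\eta s$. By (2), $\mathcal M$ can test whether this quantity is positive.

Choose $L$ such that $\mu(\theta)=\min_{1\le i\le L}\{\theta+i\alpha\}$ is always below $\psi(\eta)/(\kappa K)$. For $a\le N$, consider the least $j\in[0,\eta s]$ with the following property. For some $a'\in(La,La+L]$ and $|b|\le\lceil(N+1)L\alpha\rceil$, the value of $F+U$ is non-positive at offset $(a',b,0)$ and positive at offset $(a',b,j)$.

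This $j$ is definable from $a$, $n$ and integer bounds. By (4), $j/s$ tends to
$$x_a=\psi^{-1}\bigl(\kappa K\,\mu(La\alpha)\bigr).$$
The $x_a$ are distinct, because the numbers $\{a'\alpha\}$ are. They are dense in some interval, because $\mu$ is a translation on some interval and $La\alpha$ is dense modulo one. Lemma 2 excludes this case.

*Charts.* All the forms $\lambda$ are now rational. A *chart* consists of an open rational polyhedral cone $\Omega\subseteq\Gamma$, a rational affine function $\lambda$ with integer constant term, and a continuous semialgebraic function $c$ on $\Omega$, such that
$$\rho(z)-\lambda(z)\to c(\omega)\quad\text{whenever }z\leadsto\omega\in\Omega.$$
By Taylor expansion, each local form $\lambda$ of $\gamma$ gives a chart with
$$\Omega=\{\omega\in\Gamma:0<\lambda(\omega)<\hat\ell(\omega)\},\qquad c(\omega)=-\frac{f_1(\omega,\lambda(\omega))}{\partial_tf(\omega,\lambda(\omega))}.$$
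For every other $\omega$, the sign of $f(\omega,\cdot)$ is constant on $(0,\hat\ell(\omega))$. Let $\Gamma_+$ and $\Gamma_-$ be the sets where it is positive and negative. On $\Gamma_+$ we have $\rho(z)=o(\tau)$. Let $H(z,t)$ be the part of $F$ of highest degree in $z$.

Suppose first that $H$ depends on $t$. For fixed $t>0$, each non-zero factor of $\Pi$ is either positive and independent of $z$, or has a linear part in $z$ that is positive on $\Gamma$. So $\Pi(z,t)$ grows with the same power of $\tau$ for all $\omega\in\Gamma$ and $t>0$. By (1), $\partial_tH>0$ on $\Gamma\times(0,\infty)$. Let $c(\omega)$ be the positive zero of $H(\omega,\cdot)$, or $0$ if there is none. Then $(\Gamma,0,c)$ is a chart.

Suppose instead that $H$ does not depend on $t$. As $z\leadsto\omega$, eventually $\rho(z)=0$ if $H(\omega)>0$, while $\rho(z)\to\infty$ if $H(\omega)<0$.

**Case 3: $H$ does not depend on $t$, and $\{\omega\in\Gamma_+:H(\omega)<0\}$ has an interior point.** Take an integer vector $v$ in this set. For large $\tau$, the function $\rho(\tau v)$ agrees with an algebraic function that is unbounded and $o(\tau)$.

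Its inverse $T$ has a Puiseux expansion with leading exponent greater than one. Hence $T'(y)\to\infty$, and $T'(y+a)/T'(y)\to1$ for bounded $a$. For large $s$, we can therefore choose an integer $y$ such that
$$T(y+a)-T(y)=as+o(s)\qquad(a\le N).$$
From $\lfloor\rho\rfloor$, the structure $\mathcal M$ defines $T$ at large integers with error at most one. So it plots $x_a=a$.

With Case 3 excluded, almost every $\omega\in\Gamma_+$ lies in a chart or has $\rho(z)=0$ eventually. We treat $\Gamma_-$ in the same way, using $-F(z,\ell(z)-t)$. This replaces $\rho$ by $\ell-\rho$ and floors by ceilings, which does not affect Case 3.

**Case 4: $c$ is unbounded in some chart.** Triangulate the closure of $\Omega$ into rational simplicial cones. By continuity, $c$ is unbounded on the rational interior points of one of them. Any two such points are joined, inside that cone, by at most $e$ rational segments parallel to its generators. So there is an integer vector $u$ such that $c$ increases by arbitrarily large amounts along rational segments of direction $u$. Scale $u$ so that the linear part of $\lambda$ is an integer on it.

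A *branch* consists of a point $\omega$, a compact interval $J$ and a $C^2$ function $\xi$ on $J$, such that $\xi'>0$ and $c(\omega+\xi(y)u)=y$. On every segment, $c$ has boundedly many smooth monotone pieces. Hence there are branches with rational $\omega$ and arbitrarily long $J$.

We claim that, for all $N$ and $\varepsilon>0$, one of them has $|\xi''/\xi'|\le\varepsilon$ on an interval of length $N+3$. Otherwise, by uniform finiteness, there are arbitrarily long branches with $|\xi''/\xi'|>\varepsilon$ throughout. Consider all such branches of length $q$, now with real $\omega$. The infimum of $\max\xi'/\min\xi'$ over them is a finite semialgebraic function of $q$. It is at least $\exp(\varepsilon q)$, which contradicts polynomial growth.

Take such an interval, and an integer $y$ with $[y-1,y+N+1]$ inside it. For large $s$, choose $\tau=s/\xi'(y)+O(1)$ such that $z=\tau\omega$ and $\lambda(z)$ are integral. Uniformly along the branch,
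$$\lfloor\rho(z+nu)\rfloor-\lambda(z+nu)=\bigl\lfloor c(\omega+(n/\tau)u)+o(1)\bigr\rfloor.$$
Let $n_a$ be the least integer $n\ge\tau\xi(y-1)$ for which the left side is at least $y+a$. It is definable with parameters, and $n_a=\tau\xi(y+a)+o(s)$. Up to $o(s)$, the difference $n_a-n_0$ lies between $as\exp(-\varepsilon N)$ and $as\exp(\varepsilon N)$. Since $\varepsilon$ is arbitrary, $\mathcal M$ plots $x_a=a$.

*Conclusion.* All the functions $c$ are bounded. So there are a constant $C$ and finitely many rational affine $\lambda$ with the following property. Almost every direction has a conic neighbourhood in which $|\rho(z)-\lambda(z)|\le C$ for one $\lambda$ and all large $z$.

Finitely many of these neighbourhoods cover all directions except a set of arbitrarily small measure. The exceptional $z$ therefore have density zero. Since $\lambda(z)$ has bounded denominator, $\lfloor\rho(z)\rfloor-\lambda(z)$ takes finitely many values at the other $z$. ∎

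### A.4 All coordinates

**Lemma 4.** *Let $X$ be a family over $\mathbb N^e$, and let $r$ be integer-valued and piecewise polynomial. Suppose that $\mathcal M$ defines the cut $\{(z,y)\in X:\mathrm{rk}(z,y)\le r(z)\}$ and does not define multiplication. Then there are finitely many rational affine maps such that, for almost all $z$, $\mathrm{sel}(z)$ is undefined or is the value of one of them.*

*Proof.* Let $V(z,b)=|\{y\in X_z:y_1<b\}|$. It suffices to treat the first coordinate. Indeed, for each affine candidate $A$ for it, we can then use induction on the number of coordinates. The new family is $\{y':(A(z),y')\in X_z\}$, the new rank is $r(z)-V(z,A(z))$, and the new cut is a section of the old one.

Apply Lemma 1 to $V$ and to $|\{y\in X_z:y_1=b\}|$. Choose $m$ as in Section A.1 for all the resulting pieces. Put
$$Y_{z,t}=\{y\in X_z:\lfloor y_1/m\rfloor=t\}.$$
Partition the set where $Y_{z,t}\ne\emptyset$ into cells with two properties. On each, $F=V(z,mt)-r(z)$ is a polynomial, and $|Y_{z,t}|\asymp\Pi$ for a sum $\Pi$ of products of non-negative affine functions.

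Cells whose base has dimension below $e$ are negligible. After an affine change of variables, any other cell is given by $z\in\mathbb N^e$ and $0\le t\le\ell(z)$. If $\ell$ is constant, the cell contributes finitely many candidates. Assume that it is not. The polynomial $W(z,t)=F(z,t+1)-F(z,t)$ equals $|Y_{z,t}|$ at integers $0\le t<\ell(z)$.

We establish (1) away from the ends of the cell. Fix an integer $z$ and a real $t\in[0,\ell(z)]$ whose distance $q$ from the nearer end is large. On $[t-q/2,t+q/2]$, each factor of $\Pi$ stays between $1/2$ and $3/2$ times its value at $t$. Thus $W\asymp\Pi(z,t)>0$ at the integers of this interval.

Interpolation at evenly spaced integers gives $\partial_t^kW(z,t)=O(\Pi(z,t)/q^k)$. With the Bernoulli numbers $B_k$,
$$\partial_tF=\sum_k\frac{B_k}{k!}\,\partial_t^kW=W(z,\lfloor t\rfloor)+O\bigl(\Pi(z,t)/q\bigr).$$
So (1) holds once $q$ is at least a computable integer $q_0\ge1$.

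Remove $q_0$ values of $t$ from each end, which adds finitely many candidates. Translate $z$ by $(2q_0,\dots,2q_0)$, which loses a set of density zero and keeps the new $\ell$ non-negative. We now have the data of Lemma 3, and (2) is a part of the cut.

If $\mathrm{sel}(z)\in Y_{z,t}$, then $F(z,t)\le0<F(z,t+1)$, so $t=\lfloor\rho(z)\rfloor$. Each candidate for $t$ gives $m$ candidates for $y_1$. ∎

*Proof (Theorem 2).* Partition the domain into simple sets and use induction on their dimension $e$. The case $e=0$ is trivial. Otherwise, we may take the domain to be $\mathbb N^e$.

The expansion by $\mathrm{sel}$ defines the cut. Suppose that it does not define multiplication, and let $A$ range over the maps from Lemma 4. Partition $\{z:A(z)\in X_z\}$ into Presburger pieces on which $\mathrm{rk}(z,A(z))-r(z)$ is a polynomial. Keep the pieces where it is the zero polynomial. On them, $\mathrm{sel}=A$.

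The zeros of a non-zero polynomial have density zero, so the kept pieces contain almost all $z$. Their complement is a Presburger set of density zero, and hence a finite union of simple sets of smaller dimension. By induction, $\mathrm{sel}$ is Presburger.

It remains to check effectivity. None of the constructions of affine candidates depends on $\mathcal M$. Case 1 or Case 2 occurs exactly when $f$ has a zero in $\Delta$ outside the zero sets of its rational linear factors. This condition and Cases 3 and 4 are decidable in the theory of the real field. If none occurs, the same theory yields the constant $C$.

So we either compute a definition of $\mathrm{sel}$ or meet one of the four cases. In the latter event $\mathrm{sel}$ defines multiplication, and so is not Presburger. ∎

## B Proofs of the Results on Simulation

**Lemma 5.** *Suppose that $G,B\vdash^0G$ in either system, where $G$ is over $\mathcal M$ and contains the main goal. Then there is a formula*
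$$\Sigma(p,a,b,\bar x,\bar y)\equiv\exists\bar u\,\Bigl(\chi\wedge\bigwedge_{j=1}^KS_j(\bar v_j)=v'_j\Bigr),$$
*where $\chi$ is a formula of $\mathcal M$ and the $\bar v_j,v'_j$ are variables, with the following properties under every interpretation that validates the derivation.*

- *(Safety) If $\Sigma$ holds, then $P$ from instant $a$ with data $\bar x$, and $Q$ from instant $b$ with data $\bar y$, end with equal data.*
- *(Coverage) For each $p$, one can choose $b$ as a non-decreasing function of $a$ such that $\exists\bar x\bar y\,\Sigma$ holds at every instant $a$.*

*If $G$ is quantifier-free, then $\chi$ can be taken existential.*

*Proof.* Let $n$ bound the height of the derivations. Take a pair in $[\![G]\!]$ that consists of configurations at instants, with arbitrary data. Follow its valuation up the derivation.

It cannot reach Axiom, so Base or Circ captures it after at most $n$ left steps. Thus it leads to a pair in $[\![B]\!]$ or in $[\![G]\!]$. In the second case, the conditions on $g$ ensure that at least one side has moved. Both runs are finite, so repeating this argument ends in $[\![B]\!]$.

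Let $\Sigma$ describe the pairs obtained from these pairs of $[\![G]\!]$ by at most $n$ left steps. Safety follows by determinism. Coverage follows by starting the argument at the initial pair.

Naming every uninterpreted application by a variable gives the stated form. For the last claim, recall that Presburger sets are existentially definable. ∎

*Proof (Theorem 1).* *Necessity.* Define $T(p,a,b)$ in $\mathcal M$ to say that some $\bar x,\bar y,\bar u$ satisfy $\chi$ and two further conditions:

- the $K$ equations are consistent, so equal arguments of the same symbol receive equal values;
- each $v'_j$ exceeds the first component of $\bar v_j$.

Apply coverage with every symbol interpreted as its first argument plus one. This gives $\forall p\,\forall a\,\exists b\ T(p,a,b)$.

Now take a witness for $T(p,a,b)$. Extend its equations to an interpretation in which every other application has its own *fresh* value, larger than its first argument and than all numbers in the witness. Give non-fresh values depth zero. Give a fresh value the depth of its first argument plus one.

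Along either remaining run, a data variable $x$ strictly increases. It therefore uses each of the $K$ equations at most once. Once its value is fresh, it stays fresh. If its final value has depth $d$, the number of remaining actions on $x$ thus lies in $[d,d+K]$.

By safety the final values agree. The total numbers of actions agree as well, so $|\mathrm{lag}_x(p,a,b)|\le K$. Hence the lag is bounded.

To define $h^x(p,a)$, take any $b$ with $T(p,a,b)$. The rank of $h^x(p,a)$ is within $K$ of the number of elements of $R^x_p$ below $b$. The elements of $R^x_p$ with this property are Presburger-definable from $(p,b)$, and their ranks are distinct modulo $2K+1$. By Lemma 1, ranks modulo a constant are Presburger. So $\mathcal M$ defines $h^x(p,a)$ as the one whose rank is congruent to that of $a$.

*Sufficiency.* For each fixed $j$, the relation $\mathrm{lag}_x\le j$ is definable from $h^x$. Let $K$ bound the lag. Let $b^-(a)$ be the least $b$ with $\mathrm{lag}_x(p,a,b)\le K$ for all $x$. This function is non-decreasing and sends the first instant to the first instant. Comparing it with a witness for bounded lag gives $\mathrm{lag}_x(p,a,b^-(a))\ge-K$.

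Let $b^+(a)$ be the value of $b^-$ at the next instant, or the last instant of $Q$ if $a$ is last. For $b^-(a)\le b\le b^+(a)$, all lags lie in $[-K-1,K]$.

The circularities describe the configurations at these pairs of instants, with the following condition on each data variable $x$. If $\mathrm{lag}_x=j\ge0$, its left value results from its right value by applying the next $j$ labels of $Q$ on $x$. If $j<0$, the sides are exchanged. There are finitely many stack shapes and finitely many sequences of at most $K+1$ symbols. So this is a finite set of formulae over $\mathcal M$. A step on either side preserves the condition, because the label sequences agree.

Each circularity, and likewise the main goal, is derived as follows.

1. Circ, with one right step, removes the instances with $b<b^+(a)$.
2. Base removes those where both instants are last.
3. For the rest, apply Step and then Circ with no right step.

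Axiom closes all remaining premises. ∎

*Proof (Theorem 3).* We use Theorem 1. Unbounded lag gives class 3. Bounded lag with Presburger matchings gives class 1. Otherwise, some matching defines multiplication by Theorem 2, so multiplication is necessary. It is also sufficient, because matchings are computable and hence definable with addition and multiplication. ∎

*Proof (Theorem 4).* First decide whether $|L^x_p|=|R^x_p|$ for all $x,p$. By Lemma 1, this reduces to polynomial identities on simple sets. Next apply Theorem 2 to the increasing bijections. If they are Presburger, check that they preserve labels, which is a Presburger sentence. If any test fails, there is no proof, by soundness or by Theorem 1.

It remains to decide bounded lag. The number $\sum_x|\mathrm{lag}_x(p,a,b)|$ counts the pairs $(x,a')$, with $a'\in L^x_p$, for which exactly one of $a'<a$ and $h^x(p,a')<b$ holds. These pairs form a family. By Lemma 1, their number is $\asymp\sum_i\prod_j\ell_{ij}$.

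Let $m(p,a,b)$ be the sum of all factors of the non-zero products. It is Presburger, and it is bounded on exactly the sets on which the lags are. So bounded lag is expressed by the Presburger sentence $\exists K\,\forall p\,\forall a\,\exists b\ m(p,a,b)\le K$. If it holds, we can compute a bound on the lag, and the construction in Theorem 1 is effective. ∎

*Proof (Theorem 5).* Interpret `S` as the successor function. Then $\Sigma$ from Lemma 5 is an existential formula of $\mathcal M$.

Let $a_i$ be the instant at which the left program begins its $i$-th outer iteration. At a right instant $b$, let $v(b)\in[0,m]$ count the completed outer iterations, and let $u(b)$ count the actions since then. These functions are Presburger. Let $\Theta(n,m,i,v,c)$ be the existential formula
$$\exists b,x,y\ \bigl(\Sigma(n,m,a_i,b,x,y)\wedge v=v(b)\wedge c=x-y+u(b)\bigr).$$
By safety, $\Theta$ implies $c=im-vn$. We claim that, for $k,m\ge1$,
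$$r=km\iff\exists n,i,v,c\ \bigl(\Theta(n,m,i,v,c)\wedge\Theta(n,m,i+k,v,c+r)\bigr).$$
From right to left, subtract the two equations.

From left to right, take $n>(m+1)k$. Coverage assigns non-decreasing values $v\in[0,m]$ to the $m+2$ instants $a_0,a_k,\dots,a_{(m+1)k}$. Two consecutive values coincide, and they provide the witnesses.

So multiplication is existentially definable. Hilbert's tenth problem, which is undecidable [16], therefore reduces to quantifier-free satisfiability in $\mathcal M$. ∎
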